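# FROM AVERAGE ACCURACY TO EXACT EXECUTION OF PERMUTATION AUTOMATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequence model can often predict the output of an automaton without implementing any of its transitions. We show that, for permutation automata, such partial accuracy can be converted into exact structure. Inputs are uniformly random words with lengths uniform in $[L,2L)$, where $L$ exceeds a fixed polynomial in the problem parameters. Given terminal-labeled examples and black-box access to any predictor, a polynomial-time algorithm returns an exact quotient of the target automaton that loses at most $\delta$ of the predictor's accuracy. The states may be hidden, the labels noisy, and the transition group arbitrary. When the labels are the terminal states, average accuracy above $1/2+\delta$ yields the entire transition table. With no labeled examples, state accuracy $1/s+\delta$ still yields a list containing a quotient with blocks smaller than $s$, in time whose polynomial degree is $O(\log s)$. For this label-free problem, both the threshold $1/2$ and the order of the degree are optimal. The main tool is a Goldreich–Levin theorem for an unknown permutation group.

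## 1 INTRODUCTION

A deck is rearranged by a long sequence of named shuffles, and a trained model reports where the top card ends up. Suppose it is right on 51% of sequences. Its mistakes may be systematic, its hidden states may have no meaning, and it may fail completely at other lengths. Does it nevertheless reveal what each shuffle does?

Anonymous (2027) separate identification, recovery, and execution for such tasks. Their Theorem 8 turns terminal predictions into exact permutations under two requirements. The learner must be a product of stochastic kernels on the true state space, and it must give the correct answer probability above one half on *every* supported two-step input. They note that average loss does not imply this condition. Their Theorem 10 shows that no finite test certifies an unrestricted recurrent model. This leaves open the usual outcome of training: an unrestricted model whose only known merit is its average accuracy.

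We resolve this case for permutation automata on sufficiently long random words. **Every predictor is matched by an exact quotient of the true machine, and terminal examples suffice to extract that quotient from the predictor in polynomial time.** The algorithm never queries the target and never sees an intermediate state. A predictor that noticeably beats every proper quotient therefore gives up the whole machine, which is then correct at all lengths.

The difficulty is that the transition group is unknown and may have order $R!$ on $R$ states, so no Fourier basis is available to search. We compress the predictor into a matrix product vector and classically simulate measurements along it. With inverse-polynomial probability, the outcomes describe a representation of the true group to high precision. Rounding eigenvalues to roots of unity then removes the remaining error.

## 2 THE RECOVERABLE OBJECT: QUOTIENTS AND THEIR VALUES

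Let $\mathcal A$ be an alphabet of size $A$ and $F$ the free group on $\mathcal A$. Words are read from right to left, and $|g|$ is the exponent sum of $g\in F$. A *permutation automaton* $M=(X,\tau,x_0)$ is a transitive action $\tau$ of $F$ on a finite set $X$, with an initial state. Transitivity only removes unreachable states. We write $wx$ for $\tau(w)x$, use $\tau$ also for the permutation representation on $\mathbb C^X$, and let $H$ be the stabilizer of $x_0$.

A *readout* assigns to each state a probability vector $o(x)$ on $[q]$. The distribution $\mathcal D_L$ chooses a length uniformly from $\{L,\dots,2L-1\}$ and then a uniform word of that length. A *terminal example* is a word $w\sim\mathcal D_L$ with a label drawn from $o(wx_0)$. A *predictor* is any map $f$ from words to probability vectors on $[q]$, and a query returns $f(w)$. Its accuracy is

$$\operatorname{acc}(f)=\mathbb E_{w\sim\mathcal D_L}\sum_j f_j(w)\,o_j(wx_0).$$

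A *quotient* $M'$ is the action on the blocks of an invariant partition of $X$, started at the block of $x_0$. We identify isomorphic automata. After every word, $M'$ is in the block of the true state. All blocks have equal size.

For a labeling $o'$ of the blocks, let $\operatorname{acc}(M',o')$ be its probability of predicting the label of a uniform state. Write $\bar o_j$ for the block average of $o_j$. The best labeling attains

$$\operatorname{val}(M')=\frac1{|X|}\sum_x\max_j\bar o_j(x).$$

Throughout, $R\ge2$ is a known bound on $|X|$, $0<\delta<1/2$, and $N=RAq/\delta$. All polynomials and implied constants are universal.

## 3 WHAT AVERAGE ACCURACY DETERMINES

**Theorem 1 (Exact extraction).** *There are a polynomial $L_0$ and a randomized algorithm with the following property. Let $M$ be any permutation automaton with at most $R$ states, $o$ any readout, $f$ any predictor, and $L\ge L_0(N)$. Given terminal examples and queries to $f$, the algorithm runs in time $\operatorname{poly}(N,L)$. With probability at least $1-\delta$, it returns the transition table of a quotient $M'$ of $M$ and a labeling $o'$ such that*

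$$\operatorname{acc}(M',o')\ge\operatorname{acc}(f)-\delta.$$

*If $o$ is deterministic, $o'$ also attains $\operatorname{val}(M')$.*

**Corollary 2 (Exact execution at every length).** *In Theorem 1, suppose that $o$ is deterministic, $|X|\ge2$, and one of the following holds:*

1. *$\operatorname{acc}(f)>\operatorname{val}(M'')+\delta$ for every proper quotient $M''$.*
2. *Distinct states have distinct labels and $\operatorname{acc}(f)>1/p+\delta$, where $p$ is the least prime factor of $|X|$. In particular, accuracy above $1/2+\delta$ suffices.*

*Then, with probability at least $1-\delta$, the output is $M$ with its true readout.*

*Proof.* The first condition excludes every proper quotient as an output. Under the second, a proper quotient has blocks of size at least $p$ and hence value at most $1/p$. □

**Why partial learning takes discrete values.** With state labels, a quotient with blocks of size $s$ has value $1/s$. Consider any polynomial-time training procedure on $\mathcal D_L$, with $L\ge L_0(N)$, whose predictor can be evaluated in polynomial time. Theorem 1 converts it into a procedure that tracks blocks exactly and loses at most $\delta$. For small $\delta$, accuracy $0.26$ becomes at least $1/3$, accuracy $0.34$ becomes at least $1/2$, and accuracy $0.51$ becomes $1$.

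The predictor's role is computational. Without it, two-state targets with noisy labels already encode learning parity with noise.

## 4 WHAT MAKES EXTRACTION EFFICIENT

### 4.1 Fourier recovery when the group is unknown

Call a representation of $F$ *$r$-small* if, over $\mathbb C$, it is a direct sum of irreducibles that each occur in a permutation automaton with at most $r$ states. We always take such irreducibles to be unitary. For a scalar function $f$, call $\rho$ *$\theta$-heavy* if

$$\big\|\mathbb E_{w\sim\mathcal D_L}f(w)\rho(w)\big\|\ge\theta.$$

Unmarked matrix norms are operator norms. An *exact representation* consists of rational token matrices and a rational positive definite form that they preserve.

**Theorem 3 (Goldreich–Levin for an unknown permutation group).** *Let $0<\theta<1$ and $L\ge\operatorname{poly}(R,A,1/\theta)$. Given queries to a function $f$ from words to $[-1,1]$, an algorithm running in time $\operatorname{poly}(R,A,L,1/\theta)$ lists $\operatorname{poly}(R,A,1/\theta)$ exact representations of dimension at most $R^6$. With probability at least $1-\theta$, every $\theta$-heavy $R$-small irreducible occurs in an $R^3$-small member of the list.*

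Other members of the list may be spurious and need not be small.

**Why weak correlation suffices.** A matrix coefficient of $\rho$ is a vector in a tensor product with one factor per position. Its distant windows behave like independent copies of one local state. Measuring many windows of this single vector therefore determines $\rho$ approximately, up to a phase per token, with very small failure probability. A measurement that almost always succeeds on one vector succeeds with noticeable probability on any vector having noticeable overlap with it. Weak correlation thus reduces the success probability but leaves the precision intact. Appendices A.2–A.5 give the proof.

### 4.2 From representations to a transition table

Let $P_\rho$ be the orthogonal projection onto the $\rho$-isotypic part of $\mathbb C^X$. Block averaging is an orthogonal projection commuting with $\tau$, so it commutes with every $P_\rho$.

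**Lemma 4 (Rounding with terminal examples).** *Let $\pi$ be an exact $R^3$-small representation of dimension $n$, and let $L\ge\operatorname{poly}(R,A,q,n,1/\theta)$. From $\pi$ and terminal examples, a polynomial-time algorithm finds, with probability at least $1-\theta$, a quotient of $M$ satisfying*

$$\|P_\rho(o_j-\bar o_j)\|_2\le\theta\qquad\text{for all }j\tag{1}$$

*for every irreducible $\rho$ occurring in $\pi$.*

The proof is in Appendix A.6. For a predictor $f$, set $\theta=\delta/(8qR^2)$ and call a constituent of $\tau$ *relevant* if it is $\theta$-heavy for some $f_j$.

**Lemma 5 (Relevant constituents account for the accuracy).** *Let $L\ge\operatorname{poly}(N)$. If a quotient $M'$ satisfies (1) for every relevant $\rho$, then $\operatorname{val}(M')\ge\operatorname{acc}(f)-\delta/4$.*

*Proof.* Put $\nu_j=\mathbb E f_j(w)\tau(w)e_{x_0}$, so that $\operatorname{acc}(f)=\sum_j\langle\nu_j,o_j\rangle$. We have $\|\nu_j\|_2\le1$ and $\|o_j-\bar o_j\|_2\le\sqrt R$. If $\rho$ is not relevant, then $\|P_\rho\nu_j\|_2\le\theta$. Each of the at most $R$ isotypic parts therefore contributes at most $\theta\sqrt R$ to $|\langle\nu_j,o_j-\bar o_j\rangle|$. Hence

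$$\operatorname{acc}(f)\le\mathbb E\sum_jf_j(w)\bar o_j(wx_0)+qR^{3/2}\theta\le\mathbb E\max_j\bar o_j(wx_0)+\delta/8.$$

By Lemma 8, $wx_0$ is within $\delta/8$ of uniform in total variation. □

*Proof of Theorem 1.* Apply Theorem 3 to each $f_j$. Run Lemma 4 on every listed representation, and keep each output that is a permutation automaton with at most $R$ states. Spurious representations may give automata unrelated to $M$.

Let $\pi'$ be the direct sum of the trivial representation and the permutation representations of all retained automata. This representation is $R$-small *whether or not its summands are related to $M$*. Its dimension is $\operatorname{poly}(N)$, independently of $L$. Apply Lemma 4 to $\pi'$ with fresh examples, and let $M'$ be the result.

Fix a relevant $\rho$. It occurs in a small member of the list, whose rounding is a quotient $Y$ satisfying (1) for $\rho$. There are two cases.

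- If $\rho$ occurs in $Y$, then it occurs in $\pi'$, so $M'$ satisfies (1).
- Otherwise $P_\rho$ annihilates all functions constant on the blocks of $Y$. Then $\|P_\rho o_j\|_2\le\theta$, and every quotient satisfies (1) for $\rho$.

Lemma 5 now applies to $M'$. We needed $q$ successful calls to Theorem 3 and at most $R+1$ to Lemma 4. The total failure probability is at most $(q+R+1)\theta\le\delta/2$.

Finally, label each block by its most frequent label in a fresh polynomial-size sample. By Lemma 8 and Hoeffding's inequality, with probability at least $1-\delta/2$ this loses at most $\min\{\delta/2,1/(2R)\}$ against $\operatorname{val}(M')$. For deterministic $o$, accuracies are multiples of $1/|X|$, so the loss is zero. □

## 5 RECOVERY WITHOUT LABELED EXAMPLES

A predictor of terminal states carries enough information to replace the examples, at the price of returning a list.

**Theorem 6 (List extraction from the predictor alone).** *Let $M$ be a permutation automaton with at most $R$ states, let $X\subseteq[q]$, and let each state be its own label. Let $2\le s\le R$ and $L\ge\operatorname{poly}(N)$, and suppose $\operatorname{acc}(f)\ge1/s+\delta$. Using only queries to $f$, an algorithm running in time $\operatorname{poly}(L)\,N^{O(\log s)}$ lists $N^{O(\log s)}$ automata. With probability at least $1-\delta$, one of them is a quotient of $M$ with blocks of size less than $s$. For $s=2$, the time is polynomial and the list contains $M$ up to isomorphism.*

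**Proposition 7 (The threshold and exponent are optimal).** *Consider algorithms that see only $f$ and succeed with probability at least $1/2$.*

1. *If the promise is only $\operatorname{acc}(f)\ge1/2$, listing $M$ requires $2^{\Omega(R)}$ automata, even for $A=2$.*
2. *Let $R=2^k$, $1\le j\le k/2$, $s=2^{j+1}$, and $\delta=1/(2s)$. For $A=k+j$, $q=R$, and $L\ge\operatorname{poly}(R)$, the conclusion of Theorem 6 requires lists of size at least $R^{j/2}/8$.*

Both bounds are unconditional. Appendices A.7 and A.8 contain the proofs.

## 6 RELATED WORK

**Learning and extracting automata.** Angluin (1987) learns automata from correct membership and equivalence answers, and Ron & Rubinfeld (1995) tolerate persistent random errors. Weiss et al. (2018) extract automata that describe a recurrent network. Theorem 1 recovers a quotient of the *target* from a network whose errors are arbitrary. For passive learning, Cheng (2026) gives a polynomial-time predictor for automata with independent random transitions, while Giapitzakis et al. (2025) prove statistical-query hardness for semiautomata. Boosting (Schapire, 1990) needs a weak learner on reweighted distributions. Here one predictor on one distribution suffices.

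**List decoding.** Goldreich & Levin (1989) and Kushilevitz & Mansour (1993) find the heavy characters of the Boolean cube. Guo & Sudan (2014) and Babai et al. (2018) decode homomorphisms from given nonabelian groups. In Theorem 3, the group and the meaning of its generators are unknown.

**Matrix product states.** Our compression sweep is that of Cramer et al. (2010) and Bakshi et al. (2025, Theorem B.2), with sampling in place of quantum measurement. Reconstruction from stationary windows is close to Fanizza et al. (2023). Cedillo Vayson de Pradenne & Cotler (2026) learn general matrix product states properly and agnostically, in time exponential in the bond dimension and inverse accuracy. We exploit the repetition of one tensor along the word to obtain polynomial time. The basis construction in Lemma 13 is the classical one for weighted automata (Schützenberger, 1961).

**Learned state tracking.** Zhang & Li (2026) observe trained models that identify a quotient class almost perfectly and guess nearly uniformly within it. Theorem 1 shows that, in our setting, restricting to such solutions costs an efficient learner at most $\delta$. Anonymous (2027) and Shikder et al. (2026) obtain exact execution by rounding the parameters of structured models. Our algorithms do not inspect parameters.

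## 7 LIMITATIONS AND CONCLUSION

Every token must act as a permutation, so resets inside a word are excluded. Tokens are uniform, a bound on the number of target states is known, and words are polynomially long. The polynomials are large, and we make no practical claim. The results neither guarantee that training finds a useful predictor nor certify the predictor itself. They also do not replace the two-step projection guarantee of Anonymous (2027).

Within this scope, exact execution requires neither intermediate supervision nor a closed semantic state inside the learner. Whatever average accuracy training achieves can be transferred, up to $\delta$, to a finite machine whose transitions are all correct.

## A COMPLETE PROOFS

Fix a token $b$. For a finite quotient $\Gamma$ of $F$, let $\Gamma_0$ be the normal closure of the elements $b^{-1}a$, $a\in\mathcal A$. Words of length $m$ lie in $b^m\Gamma_0$. An average $\mathbb E_g$ over group elements is taken in a finite quotient through which the relevant actions factor. Numerical linear algebra uses polynomially many bits, and its exponentially small errors are absorbed in the tolerances below.

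### A.1 Mixing

**Lemma 8 (No coset is noticeably overweight).** *Let $F$ act on at most $n$ points with image $\Gamma$. Let $0<\varepsilon<1$ and $m,L\ge300An^6/\varepsilon^4$. For every $g\in\Gamma$:*

1. *If $w$ is uniform of length $m$ and $J\le\Gamma_0$, then $\Pr[w\in gJ]\le1/[\Gamma_0:J]+\varepsilon$.*
2. *If $w\sim\mathcal D_L$ and $J\le\Gamma$, then $\Pr[w\in gJ]\le1/[\Gamma:J]+2\varepsilon$.*

*For any two points $z,z'$, the probability that $wz=z'$ is within $2n\varepsilon$ of its value for a uniform element of $b^m\Gamma_0$ or of $\Gamma$, respectively.*

*Proof.* Put $y_t(a)=b^{-t}ab^{t-1}$. Then $y_t(b)=1$ and

$$b^{-m}a_m\cdots a_1=y_m(a_m)\cdots y_1(a_1).$$

Let $Y_t=\langle y_i(a):1\le i\le t,\ a\in\mathcal A\rangle$. If $Y_t=Y_{t+1}$, this group is normalized by $b$ and contains every $b^{-1}a$, so it equals $\Gamma_0$. Thus $Y_k=\Gamma_0$ for $k=n^2\ge\log_2|\Gamma|$. By conjugation, any $k$ consecutive indices generate $\Gamma_0$.

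Let $\Omega=\Gamma_0/J$, and let $p_t$ be the law of $y_t(a_t)\cdots y_1(a_1)J$. Since $p_t=\mathbb E_a y_t(a)p_{t-1}$,

$$\|p_{t-1}\|_2^2-\|p_t\|_2^2=\mathbb E_a\|y_t(a)p_{t-1}-p_t\|_2^2.$$

These losses sum to at most one. Hence some block of indices $r<t\le r+k$ satisfies

$$\|y_t(a)p_{t-1}-p_t\|_2\le\kappa:=\sqrt{A/\lfloor m/k\rfloor}\le\varepsilon^2/(12k)$$

for all $a$. Taking $a=b$ gives $\|p_t-p_r\|_2\le k\kappa$, and therefore $\|y_t(a)p_r-p_r\|_2\le3k\kappa$.

So $p_r$ changes by at most $3k\kappa$ along each edge of a connected graph on $\Omega$. Fewer than $2/\varepsilon$ points have mass above $1/|\Omega|+\varepsilon/2$, and some point does not. A shortest path from the maximum to such a point gives

$$\max p_r\le1/|\Omega|+\varepsilon/2+6k\kappa/\varepsilon\le1/|\Omega|+\varepsilon.$$

Further averaging cannot increase the maximum. This proves part 1.

For part 2, $\Gamma_0$ has some number $c$ of equal orbits on $\Gamma/J$, and every token permutes them in the same cycle. The event is possible for only one residue of the length modulo $c$, which has probability at most $1/c+1/L$. For those lengths, part 1 applied to $J\cap\Gamma_0$ gives the bound $c/[\Gamma:J]+\varepsilon$. The total is at most $1/[\Gamma:J]+1/L+\varepsilon$.

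The last claim follows by taking point stabilizers and using that probabilities sum to one. □

### A.2 Compressing the predictor

Let $\mathcal H_k=L^2(\mathcal A^k)$ under the uniform measure, with one tensor factor per position. Kernels act by $(\sigma\phi)(u)=\mathbb E_{u'}\sigma(u,u')\phi(u')$. A function is *explicit* if it is given as a scalar product of matrices $B_k(a_k)\cdots B_1(a_1)$ of polynomial size. Inner products of explicit functions are computed by contracting one position at a time.

**Lemma 9 (Compression sweep).** *For $k\le\ell$, let $\sigma_k\succeq0$ act on $\mathcal H_k$ with trace at most one. Suppose $\langle\phi,\sigma_k\phi\rangle$ can be estimated for explicit unit vectors $\phi$. Using $\operatorname{poly}(A,\ell,1/\zeta)$ estimates of inverse-polynomial accuracy, one finds an explicit orthonormal basis of a subspace of $\mathcal H_\ell$ of dimension at most $2/\zeta$. Its projector $\Pi$ satisfies*

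$$I-\Pi=\sum_{k\le\ell}\Delta_k,\qquad\|\Delta_k\sigma_k\Delta_k\|\le2\zeta,$$

*where $\Delta_k$ is an orthogonal projector acting on the first $k$ positions.*

*Proof.* Start with $\mathcal U_0=\mathbb C$. By polarization, estimate the compression of $\sigma_k$ to $\mathcal H_1\otimes\mathcal U_{k-1}$ by a Hermitian matrix within norm $\zeta/2$. Let $\mathcal U_k$ be spanned by the eigenvectors with estimated eigenvalue above $\zeta$, and let $\Delta_k$ project onto the span of the other eigenvectors. The true compression to $\mathcal U_k$ is at least $\zeta/2$, so $\dim\mathcal U_k\le2/\zeta$. The discarded compression has norm at most $3\zeta/2$. The projectors telescope, and the successive basis coefficients give the matrices $B_k(a)$. □

From here through Appendix A.5, $\rho$ is an $R$-small irreducible on a space $V$ of dimension $d\le R$.

**Lemma 10 (An explicit correlated vector).** *Let $\psi(w)=\langle v',\rho(w)v\rangle$ on $\mathcal A^\ell$, where $v,v'$ are unit vectors. Suppose $f$ takes values in $[-1,1]$ and $|\langle f,\psi\rangle|\ge\gamma$. In time $\operatorname{poly}(R,A,\ell,1/\gamma)$, queries to $f$ yield an explicit unit vector $\hat f$ such that $|\langle\hat f,\psi\rangle|\ge\gamma/2$ with probability at least $1/2$.*

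*Proof.* Apply Lemma 9 to $\sigma_k(u,u')=\mathbb E_zf(zu)f(zu')$, where $z$ is a uniform continuation to length $\ell$. The required quadratic form is the mean of

$$\overline{\phi(u)}f(zu)f(zu')\phi(u')$$

for independent $u,u',z$. Its second moment is at most one, so sampling estimates it efficiently.

At each cut, $\psi$ has a Schmidt decomposition $\sum_{i\le d}c_i\,\beta_i\otimes\alpha_i$ with $\sum c_i\le\sqrt d$, where $\alpha_i\in\mathcal H_k$. By Cauchy–Schwarz,

$$|\langle\Delta_k\psi,f\rangle|\le\sum_ic_i\langle\Delta_k\alpha_i,\sigma_k\Delta_k\alpha_i\rangle^{1/2}\le\sqrt{2\zeta R}.$$

Choose $\zeta$ so that $\ell\sqrt{2\zeta R}\le\gamma/8$. Then $|\langle\Pi f,\psi\rangle|\ge7\gamma/8$. Estimate the coefficients of $\Pi f$ by sampling, to total $L^2$ error $\gamma/8$. The estimate has overlap at least $3\gamma/4$ and norm at most $9/8$. Normalize it. □

### A.3 Recovering a representation from windows

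Now define

$$\sigma_k(u,u')=\tfrac1d\operatorname{tr}\big(\rho(u)\rho(u')^*\big).\tag{2}$$

These operators are positive semidefinite, with trace one and rank at most $R^2$. Tracing out the last position of $\sigma_{k+1}$ gives $\sigma_k$.

A *test procedure* is a deterministic algorithm that repeatedly names an explicit unit vector $\phi\in\mathcal H_k$, with $k\le m+1$, and receives a bit. In the *ideal experiment*, each bit is freshly drawn with mean $\langle\phi,\sigma_k\phi\rangle$.

Call a family of token matrices *$\eta$-good* if each is within $\eta$ of $\Lambda(a)$, for one nonzero unitary representation $\Lambda$ that is a direct sum of representations

$$g\mapsto\lambda^{-|g|}\rho(g),\qquad\lambda\text{ an eigenvalue of }\rho(b).\tag{3}$$

**Lemma 11 (Window reconstruction).** *There is a test procedure, independent of $\rho$, that outputs $\eta$-good matrices with probability at least $1-\beta$ in the ideal experiment. Both $m$ and its running time on every bit sequence are $\operatorname{poly}(R,A,1/\eta,1/\beta)$.*

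*Proof.* Write $\approx$ for an operator-norm error that can be made any prescribed inverse polynomial in $R$ and $1/\eta$. This is achieved by choosing $m$, then $1/\zeta$, then the number of tests polynomially large.

Give $\operatorname{End}(V)$ the trace inner product, and define

$$(TY)(u)=\operatorname{tr}(\rho(u)Y)/\sqrt d\quad(u\in\mathcal A^m),\qquad\Lambda(a)Y=\rho(a)Y\rho(b)^*.$$

Diagonalizing $\rho(b)$ shows that $\Lambda$, and hence each of its subrepresentations, is a sum of representations (3). Direct calculation gives $\sigma_m=TT^*$. Likewise, $S_a=T\Lambda(a)T^*$ has kernel

$$S_a(u,u')=\sigma_{m+1}(ua,bu').$$

A matrix entry of $S_a$ between explicit unit vectors is $A$ times an entry of $\sigma_{m+1}$ between explicit unit vectors. To obtain the latter, multiply by the normalized indicator of first token $a$ or last token $b$. Tests therefore estimate these entries by polarization.

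Let $\Gamma$ be the group of an automaton with at most $R$ states containing $\rho$. The entries of $T^*T$ are, up to rearrangement and a factor $1/d$, entries of $\mathbb E_u\,\rho(u)\otimes\overline{\rho(u)}$. Lemma 8 on pairs of states gives $T^*T\approx Q$, where

$$QY=\tfrac1d\,\mathbb E_{g\in b^{-m}\Gamma_0}\langle\rho(g),Y\rangle\rho(g).$$

The range of $Q$ is $\mathcal E=\operatorname{span}\rho(b^{-m}\Gamma_0)$. Each $\Lambda(a)$ permutes this spanning set.

By Clifford's theorem, the constituents of $\rho|_{\Gamma_0}$ have equal dimensions and equal multiplicities. Schur orthogonality then shows that the corresponding average over $\Gamma_0$ is a multiple of a projector. That average is unitarily conjugate to $Q$. Since $\operatorname{tr}Q=1$, we get $Q=P_{\mathcal E}/n$, where $n=\dim\mathcal E\le R^2$.

Polar decomposition now gives an isometry $W:\mathcal E\to\mathcal H_m$ with $T\approx n^{-1/2}WP_{\mathcal E}$. Consequently,

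$$\sigma_m\approx WW^*/n,\qquad S_a\approx W\Lambda(a)W^*/n.$$

Apply Lemma 9 to (2). The rank bound gives $\operatorname{tr}\sigma_m(I-\Pi)\le2\zeta mR^2$, so $\Pi\sigma_m\Pi\approx\sigma_m$. Estimate this compression and keep the eigenvectors with eigenvalue above $1/(2R^2)$.

The spectrum of $WW^*/n$ lies in $\{0,1/n\}$. Thus exactly $n$ vectors are kept, and their projector is $\approx WW^*$. They form an isometry $W'\approx WO$ for some unitary $O:\mathbb C^n\to\mathcal E$. Output estimates of

$$nW'^*S_aW'\approx O^*\Lambda(a)|_{\mathcal E}\,O.$$

Repeating tests makes all estimates accurate with probability at least $1-\beta$. On other bit sequences, stop if a size bound is exceeded. □

### A.4 Transferring the experiment to the predictor

**Lemma 12 (Weak overlap gives high precision).** *Let $\ell\ge\operatorname{poly}(R,A,1/\eta,1/\gamma)$, and let $\psi$ be as in Lemma 10. Given an explicit unit vector $\hat f$ with $|\langle\hat f,\psi\rangle|\ge\gamma/2$, a classical polynomial-time algorithm outputs $\eta$-good matrices with probability at least $\gamma^2/16$.*

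*Proof.* Use Lemma 11 with $\beta=\gamma^2/32$, padded to exactly $t$ tests. Reserve $t$ successive windows of length $m+1$. Before each, leave a gap of independent uniform length in $\{B,\dots,2B-1\}$, with $B$ chosen below. We require $\ell\ge t(2B+m+1)$.

If the $i$th test names $\phi$, associate the projector $\phi\phi^*$ with outcome one and $I-\phi\phi^*$ with outcome zero. Both act at the start of window $i$. *Running the procedure on a unit vector $z$* means assigning probability $\|P_i\cdots P_1z\|^2$ to the outcomes with projectors $P_1,\dots,P_i$.

For $z=\hat f$, these probabilities are computable in polynomial time. The windows are disjoint, so the probability is $\langle\hat f,P_i\cdots P_1\hat f\rangle$. Contract it one position at a time, carrying a matrix of polynomial size. Crossing a window takes one explicit contraction or the difference of two. We can therefore sample the outcomes sequentially.

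For the analysis, first run the procedure on the unit vector $\Psi(w)=\rho(w)v$ in $\mathcal H_\ell\otimes V$. This vector is generated by repeatedly applying the isometry $V\to\mathcal H_1\otimes V$ given by $z\mapsto(a\mapsto\rho(a)z)$.

Condition on all earlier gaps and outcomes. The register $V$ then has some density matrix $\omega$. Averaging over the next gap replaces it by

$$\omega'=\mathbb E_{w\sim\mathcal D_B}\,\rho(w)\omega\rho(w)^*.$$

By Lemma 8 on pairs of states and Schur's lemma, a polynomial $B$ ensures $\|\omega'-I/d\|_1\le\beta/t$ for every $\omega$. The next window has kernel $\operatorname{tr}(\rho(u)\omega'\rho(u')^*)$. Isometries and partial traces do not increase trace norm, so this kernel is within $\beta/t$ of (2). The outcome sequence is thus within total variation $\beta$ of the ideal one. The failure probability on $\Psi$ is at most $2\beta=\gamma^2/16$.

For fixed gaps, the products $P_t\cdots P_1$ are orthogonal projectors summing to $I$. Sum those whose output is not $\eta$-good, and average over the gaps. The result is an operator $0\preceq E\preceq I$. Since $\psi$ is a coordinate of $\Psi$, we have $\langle\psi,E\psi\rangle\le\gamma^2/16$. Cauchy–Schwarz gives

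$$\frac\gamma2\le|\langle\hat f,E\psi\rangle|+|\langle\hat f,(I-E)\psi\rangle|\le\frac\gamma4+\langle\hat f,(I-E)\hat f\rangle^{1/2}.$$

The last quadratic form is the success probability on $\hat f$. □

### A.5 Removing the numerical error

**Lemma 13 (Exact reconstruction).** *Let $\eta=R^{-12}/10$. From $\eta$-good matrices, one can compute in polynomial time at most $R^2$ exact representations of dimension at most $R^6$. One of them is $R^3$-small and contains $\rho$.*

*Proof.* Every eigenvalue of $\rho(g)$ is a root of unity of order at most $R$. Try each such root as a common multiplier of the token matrices. By (3), one choice approximates a unitary representation $\pi$ containing $\rho$. Its constituents have the form $\xi^{|\cdot|}\rho$, with $\xi$ of order at most $R^2$.

The eigenvalues of $\pi(g)$ have order at most $R^3$, and distinct roots of these orders are at distance at least $4R^{-6}$. Replace the approximate matrices by nearest unitaries. A product of at most $2R^6$ tokens and inverses then has error at most $4R^6\eta<R^{-6}$. By the Bauer–Fike theorem and continuity of eigenvalues, rounding recovers the spectrum of $\pi(g)$ with multiplicities.

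Replace each eigenvalue by the mean of its Galois conjugates, and sum. For a root of order $r$, this mean is the Möbius function of $r$ divided by its totient. We obtain, exactly on these words, the rational-valued Galois average of the character of $\pi$:

$$\tilde\chi(g)=\sum_ic_i\operatorname{tr}\rho_i(g),\qquad c_i>0.$$

The distinct irreducibles $\rho_i$ include $\rho$. Each is a Galois conjugate of $\rho$ twisted by a root of order $r\le R^2$. All conjugates of $\rho$ occur in the same automaton as $\rho$, so their squared dimensions sum to at most $R^2$. There are at most $R^4$ twists, so $\sum_i(\dim\rho_i)^2\le R^6$. Each $\rho_i$ occurs in the product of that automaton with a length counter modulo $r$, and is therefore $R^3$-small.

The rational numbers $\tilde\chi(u^{-1}u')$ are the inner products of the vectors $(\sqrt{c_i}\,\rho_i(u))_i$. These vectors span a left $F$-module of dimension at most $R^6$. Its constituents are among the $\rho_i$ and include $\rho$.

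Find a basis by starting with the empty word and adding $au$ whenever $u$ is a basis word and $au$ is independent of the current basis. Independence is decided by rational Gram determinants. All tested words have length at most $R^6$, so the needed inner products are available. At termination the span is invariant under the tokens, and hence under their inverses. Solving the Gram systems gives rational token matrices, and the Gram matrix is their invariant form.

For any multiplier, discard the computation if it exceeds the size bounds or fails to produce an exact representation. □

*Proof of Theorem 3.* One run chooses $\ell$ uniformly from $\{L,\dots,2L-1\}$ and applies Lemmas 10, 12, and 13 with $\gamma=\theta/2$. It does not depend on $\rho$.

Fix a $\theta$-heavy $\rho$. Its coefficient at each length has norm at most one. With probability at least $\theta/2$, its coefficient at length $\ell$ therefore has norm at least $\gamma$. Singular vectors of that coefficient supply $v,v'$. The run succeeds for $\rho$ with probability $\Omega(\theta^3)$.

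There are at most $R(R!)^A$ inequivalent $R$-small irreducibles. A union bound shows that $\operatorname{poly}(R,A,1/\theta)$ independent runs find all the heavy ones with probability at least $1-\theta$. □

### A.6 Rounding with terminal examples

For a small representation $\pi$, define

$$C_j^\pi=\mathbb E_g\,o_j(gx_0)\pi(g)^{-1}.$$

A change of variables gives $\pi(h)C_j^\pi=C_j^\pi$ for $h\in H$. For irreducible $\rho$, the character formula for $P_\rho$ gives

$$(P_\rho o_j)(ux_0)=\dim\rho\cdot\overline{\operatorname{tr}\big(\rho(u)C_j^\rho\big)}.\tag{4}$$

*Proof of Lemma 4.* Work in an orthonormal basis for the invariant form. The map

$$\Phi(ux_0)=(\pi(u)C_j^\pi)_{j\le q}$$

is well-defined on $X$, and the Frobenius distances $\|\Phi(x)-\Phi(x')\|_F$ are invariant under the action. Put $r_0=\theta/R^3$ and $\varepsilon=\theta r_0/(8R^2)$.

Estimate $C_j^\pi$ by averaging $\mathbf 1[\text{label}=j]\,\pi(w)^{-1}$ over examples. Exactness of $\pi$ lets us evaluate it on these long words. Each constituent of $\pi$ lies in an automaton $Y$ with at most $R^3$ states, so Lemma 8 on $X\times Y$ makes the bias any prescribed inverse polynomial. With probability at least $1-\theta/2$, polynomially many examples both visit every state and estimate the whole tuple within Frobenius error $\varepsilon$. As $\pi(u)$ is orthogonal, we then know $\Phi(ux_0)$ within $\varepsilon$ for every $u$.

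Form a graph on the sample words, the empty word, and their one-token extensions. Choose $r$ uniformly in $[0,r_0]$, and join two words when their estimated distance is at most $r$. There are at most $R^2$ true distances, including zero. Except with probability $4R^2\varepsilon/r_0=\theta/2$, none is within $2\varepsilon$ of $r$.

In that case, two words are joined exactly when their states have distance at most $r$. The components are therefore the blocks of an invariant partition of $X$. The extensions give its transition table, and the empty word gives its initial block.

Each block has diameter at most $Rr_0$. Let $\rho$ occur in $\pi$. We may assume $\dim\rho\le R$, since otherwise $P_\rho=0$. By (4), $P_\rho o_j$ varies by at most $R^{3/2}\cdot Rr_0$ on a block. Its distance from its block average is thus at most $R^3r_0=\theta$. □

### A.7 Replacing examples by guesses

**Lemma 14 (Guessing the stabilizer).** *Assume the setting of Theorem 6, with $n\ge\max\{R,q\}$ and $L\ge\operatorname{poly}(A,n)$. A polynomial-time sampler, using only queries to $f$, outputs generators of a subgroup $K\le F$ with the following property. For every fixed $F$-set $Z\supseteq X$ of size at most $n$, with probability $n^{-O(\log s)}$ the group $K$ has the same orbits on $Z$ as $H$.*

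*Proof.* Work in the image $\Gamma$ of $F$ on $Z$. Put $p_y=\mathbb E f_y(w)\mathbf 1[wx_0=y]$. Since $\sum_{y\in X}p_y\ge1/s$, some $y$ satisfies

$$p_y\ge\frac1{2s}\Big(\mathbb Ef_y+\frac1{|X|}\Big).$$

Guess $y$. Sample words from $\mathcal D_L$ and accept each with probability $f_y(w)$, using a polynomial cap on the attempts. An accepted word ends at $y$ with probability at least $1/(2s)$. Let $\mu$ be its law conditional on doing so. Then $\mu\le2s|X|\,\mathcal D_L$ pointwise.

Set $t_0=\lceil\log_{4/3}(8s)\rceil$. For polynomially large $L$, Lemma 8 gives

$$\mu(gJ)\le2s\big(1/[H:J]+2^{-t_0}\big)\qquad(J\le H).\tag{5}$$

Start at the coset of $H$ sending $x_0$ to $y$, which has mass one. Whenever the current coset contains a coset of a proper subgroup with at least two thirds of its mass, move to that coset. After $t$ moves, the mass is at least $(2/3)^t$ and the index is at least $2^t$. By (5), $t_0$ moves would imply $(4/3)^{t_0}\le4s$, which is false. The descent therefore ends at a coset $gJ$ of mass at least $(2/3)^{t_0}$. Applying (5) again gives $[H:J]\le3s(3/2)^{t_0}=s^{O(1)}$.

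The sampler draws accepted words $w_0,\dots,w_k$, with $k=O(\log n)$, and outputs $h_i=w_0^{-1}w_i$. With probability $s^{-O(k)}$, all the words lie in $gJ$. Condition on this event and on $w_0$. The $h_i$ are then independent elements of $J$, and each avoids any given proper subgroup of $J$ with probability at least $1/3$.

Count the orbits of $\langle h_1,\dots,h_i\rangle$ on $Z$ that are not whole $J$-orbits. Each has a proper setwise stabilizer in $J$, so the next element merges it with another with probability at least $1/3$. The expected count shrinks by a factor of at most $5/6$ per step. After $k$ steps it is zero with probability at least $1/2$.

Finally, output $\lceil\log_2(3s(3/2)^{t_0})\rceil=O(\log s)$ further words from $\mathcal D_L$. By Lemma 8, such a word lies in $H$ with probability at least $1/(3R)$. The same lower bound holds for $H\setminus J'$ whenever $J'<H$. Each element outside the current subgroup at least doubles it. With probability $R^{-O(\log s)}$, the extra words therefore lie in $H$ and generate it together with $J$. Since the $h_i$ already have the orbits of $J$, the full output has the orbits of $H$. Multiplying the probabilities proves the lemma. □

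*Proof of Theorem 6.* Apply Theorem 3 to each $f_j$, with $\theta=\delta/(8qR^2)$. For each relevant $\rho$, fix for the analysis a small listed representation $\pi_\rho$ containing it. Let $Z_1$ be the disjoint union of $X$ and automata with at most $R^3$ states containing the constituents of these representations. One trial has two stages.

First, sample $K$ by Lemma 14. For every listed $\pi$, compute an ordered rational basis of its $K$-fixed space. Enumerate the orbit of this basis under the tokens, and retain the resulting automaton if it has at most $R$ states.

Suppose $K$ and $H$ have the same orbits on $Z_1$. They then fix the same vectors in $\mathbb C^{Z_1}$, and hence in each $\pi_\rho$. The automaton $Y_\rho$ obtained from $\pi_\rho$ is a quotient of $M$. If $u,u'$ reach the same state of $Y_\rho$, they agree on all $H$-fixed vectors, so $\rho(u)C_j^\rho=\rho(u')C_j^\rho$. By (4), $P_\rho o_j$ is constant on the blocks of $Y_\rho$.

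Second, let $Z_2$ be the disjoint union of the retained automata, and sample an independent $K'$. Enumerate the orbit of the tuple of all $K'$-fixed points of $Z_2$. Output it if it has at most $R$ states.

Suppose $K'$ and $H$ have the same orbits on $X\sqcup Z_2$. The tuple is then fixed by $H$ and includes the initial state of every $Y_\rho$. Its orbit is a quotient $M'$ refining all the $Y_\rho$. Lemma 5 gives $\operatorname{val}(M')>1/s$, so its blocks have size less than $s$.

Both $F$-sets have size $\operatorname{poly}(N)$, independently of $L$. A trial therefore succeeds with probability $N^{-O(\log s)}$. Repeating $N^{O(\log s)}$ times proves the theorem. □

### A.8 Lower bounds

*Proof of Proposition 7.* For part 1, take any binary permutation automaton with $r=\lfloor R/2\rfloor$ states, and let $f(w)$ report $(wx_0,0)$. By the Nielsen–Schreier formula, the stabilizer is free of rank $r+1$. It therefore has $2^{r+1}-1$ subgroups of index two.

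These subgroups define pairwise nonisomorphic automata, each with two states above every original state $x$. Name the likelier one under $\mathcal D_L$ as $(x,0)$ and the other as $(x,1)$. The same $f$ has accuracy at least $1/2$ for all these targets. Each must be listed with probability at least $1/2$, so the expected list size is $2^{\Omega(R)}$.

For part 2, let the tokens add the standard basis vectors of $E=\mathbb F_2^{k+j}$. Fix a subspace $U$ of dimension $j$, and let $f$ report the terminal coset of $U$. For any subspace $U'$ of dimension $j$, take the $R$-state automaton $E/U'$ as target.

Within a coset of $U+U'$, there are equally many $U$-cosets and $U'$-cosets, and every $U$-coset meets every $U'$-coset. Name the target states by any matching within these cosets. On a uniform element of $E$, the predictor then has accuracy $|U\cap U'|/2^j\ge2^{-j}$. Since $|E|\le R^2$, Lemma 8 gives accuracy at least $\frac34\,2^{-j}=1/s+\delta$ under $\mathcal D_L$.

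A quotient with blocks smaller than $s$ has the form $E/W$, where $W\supseteq U'$ and $\dim W\le2j$. The standard bounds on Gaussian binomial coefficients give at least $2^{jk}$ choices of $U'$, of which each $W$ contains at most $4\cdot2^{j^2}$. The expected list size is therefore at least $2^{jk-j^2}/8\ge R^{j/2}/8$. □
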